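# One-step superlinear and two-step quadratic convergence of scaled primal-dual interior point methods for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the local convergence of primal-dual interior point methods for nonlinear semidefinite programming with the HRVW/KSH/M and NT directions. We assume second order sufficiency, strict complementarity, nondegeneracy, and an approximately central starting point near the solution. In this setting Yamashita and Yabe proved two-step superlinear convergence, with an order below $4/3$. We keep their Newton equations and alternate a unit step with a step of length at most $3/2$. Suitable barrier parameters then give one-step Q-superlinear convergence of order $2^{1/3}$, and another choice gives two-step Q-quadratic convergence. We also show that the original unit step algorithm attains two-step order $3/2$ and, in the worst case, no more.

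**Keywords** Nonlinear semidefinite programming · Primal-dual interior point method · Superlinear convergence · Two-step quadratic convergence

**Mathematics Subject Classification** 90C22 · 90C51 · 49M15

## 1 Introduction

This paper is concerned with the nonlinear semidefinite programming (SDP) problem

$$
\text{minimize } f(x),\quad x\in\mathbf R^n,\qquad\text{subject to } g(x)=0,\quad X(x)\succeq0, \tag{1}
$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$. Here $\mathbf S^p$ is the space of real symmetric $p\times p$ matrices, and $\succeq0$ ($\succ0$) stands for positive semidefinite (definite).

Yamashita, Yabe and Harada [17] gave a globally convergent primal-dual interior point method for (1). Yamashita and Yabe [16] analyzed its local behavior under second order sufficiency, strict complementarity and nondegeneracy. For the unscaled (AHO [1]) direction they obtained superlinear convergence. For the HRVW/KSH/M direction [2, 5, 8], which we abbreviate to HKM, and for the NT direction [11], they needed two Newton steps per barrier parameter. The resulting two-step order is below $4/3$ (see Remark 2). Yamakawa and Yamashita [15] later let the two steps share a coefficient matrix. Okuno [12] treated the Monteiro–Tsuchiya family, again with two steps and an order below $4/3$. He also studied the central path without nondegeneracy [13].

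The same difficulty is known for linear SDP. Kojima, Shida and Shindoh [4] exhibited an obstacle to superlinear convergence and overcame it by forcing the iterates to approach the central path tangentially. Luo, Sturm and Zhang [6] obtained orders that approach two as the number of corrector steps grows. Ji, Potra and Sheng [3] obtained orders $3/2$ and $2$ using scaling matrices of bounded condition number, which the HKM and NT scalings in general lack. Sim [14] treated feasibility problems. The recent higher order method of [7] is based on the AHO direction.

We show that the HKM and NT directions do not need a second step per barrier parameter. Under the assumptions of [16], from an approximately central point near the solution $w^*$, one algorithm gives either

$$
\|w_{k+1}-w^*\|=O\big(\|w_k-w^*\|^{2^{1/3}}\big)\qquad\text{or}\qquad\|w_{k+2}-w^*\|=O\big(\|w_k-w^*\|^2\big),
$$

depending on the choice of barrier parameters (Theorems 1 and 2). Here $k$ counts single linear solves. The coefficient matrix and the right-hand side are those of [16]. To our knowledge, neither rate was known for these directions, even for linear SDP.

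The reason is as follows. Near the central point with parameter $\nu$, take a step of length $\alpha$ with barrier parameter $\sigma\nu$. To leading order, this step multiplies

- the complementarity gap by $1-\alpha+\alpha\sigma$,
- the infeasibility and the diagonal blocks of the centrality error by $1-\alpha$,
- the off-diagonal block of the centrality error by $1-\alpha(1+\sigma)/2$.

The second factor vanishes for $\alpha=1$. The first and third vanish together for $\alpha=3/2$, $\sigma=1/3$. We alternate between these two kinds of step. Cycling step lengths to remove different error components is the classical idea of Richardson's method [18]. The work here lies in identifying the third factor and bounding the remainders sharply.

Section 2 fixes notation and Sect. 3 describes the search directions. Section 4 estimates a single step. Section 5 presents the algorithm and the main theorems. Section 6 determines the order of the unit step algorithm of [16] and gives examples on sharpness.

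## 2 Optimality conditions and notations

Write $w=(x,y,Z)\in\mathbf R^n\times\mathbf R^m\times\mathbf S^p$ and $\langle X,Z\rangle=\operatorname{tr}(XZ)$. The Lagrangian is $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$. Let $\mathcal A(x)$ be the derivative of $X$ at $x$ and $\mathcal A^*(x)$ its adjoint. We often write $X$ for $X(x)$. Put $\operatorname{sym}(H)=(H+H^T)/2$ and

$$
r(w,\mu)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ XZ-\mu I\end{pmatrix},\qquad
r_S(w,\mu)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\\ \operatorname{sym}(XZ)-\mu I\end{pmatrix},\qquad r_0(w)=r(w,0).
$$

A Karush–Kuhn–Tucker (KKT) point satisfies $r_0(w)=0$, $X\succeq0$ and $Z\succeq0$. A point is *interior* if $X\succ0$ and $Z\succ0$. The derivative of $r_S$ with respect to $w$ is denoted by $J_S(w)$.

Norms are Euclidean or Frobenius. We write $a=O(b)$ for $\|a\|\le Cb$, and $a=\Theta(b)$ if also $\|a\|\ge b/C$. Unless stated otherwise, such constants and all smallness thresholds depend only on the problem, the KKT point, and the exponent $s$ introduced next.

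## 3 Scaled Newton directions

Let $w$ be interior, $\mu>0$, and $T$ a nonsingular matrix. With $\Delta X=\mathcal A(x)\Delta x$, the scaled Newton equations of [16, 17] for $\Delta w=(\Delta x,\Delta y,\Delta Z)$ can be written as

$$
\begin{aligned}
\nabla_x^2L(w)\Delta x-\nabla g(x)\Delta y-\mathcal A^*(x)\Delta Z&=-\nabla_xL(w),\\
\nabla g(x)^T\Delta x&=-g(x),\\
\operatorname{sym}(TRT^{-1})&=0,
\end{aligned}\tag{2}
$$

where

$$
R=\Delta X\,Z+X\Delta Z+XZ-\mu I .
$$

The last equation of (2) is equivalent to $PR+R^TP=0$ with $P=T^TT$. We fix a real number $s$ and use

$$
P=X^{-1/2}\big(X^{1/2}ZX^{1/2}\big)^sX^{-1/2}. \tag{3}
$$

These are the power scalings [10] in the commutative class of Monteiro and Zhang [9]. They include the following.

(i) $s=0$, $T=X^{-1/2}$: the HKM direction.

(ii) $s=1/2$, $T=W^{-1/2}$ with $W=X^{1/2}(X^{1/2}ZX^{1/2})^{-1/2}X^{1/2}$: the NT direction.

(iii) $s=1$, $T=Z^{1/2}$: the dual HKM direction.

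## 4 Preliminaries for the local analysis

Let $w^*=(x^*,y^*,Z^*)$ be a KKT point. After an orthogonal change of basis, which does not affect (2) and (3), we have

$$
X(x^*)=\begin{pmatrix}X_B^*&0\\0&0\end{pmatrix},\qquad Z^*=\begin{pmatrix}0&0\\0&Z_N^*\end{pmatrix},\qquad X_B^*\succ0 .
$$

Every $p\times p$ matrix is partitioned accordingly:

$$
H=\begin{pmatrix}H_B&H_U\\H_L&H_N\end{pmatrix}=H^d+H^o,
$$

where $H^d$ is the block diagonal part. Terms involving an empty block are omitted. Let $\mathcal Bh=(\nabla g(x^*)^Th,\,(\mathcal A(x^*)h)_N)$, and let $\dagger$ denote the Moore–Penrose inverse. Our assumptions are those of [16].

**Assumptions**

(A1) $f$, $g$ and $X$ are twice continuously differentiable near $x^*$, and their second derivatives are Lipschitz continuous at $x^*$.

(A2) (Second order sufficiency) For all $h\ne0$ with $\mathcal Bh=0$,
$$h^T\nabla_x^2L(w^*)h+2\operatorname{tr}\big((\mathcal A(x^*)h)X(x^*)^\dagger(\mathcal A(x^*)h)Z^*\big)>0.$$

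(A3) (Strict complementarity) $Z_N^*\succ0$.

(A4) (Nondegeneracy) $\mathcal B$ maps onto $\mathbf R^m\times\mathbf S^{|N|}$, where $|N|$ is the order of $Z_N^*$.

They are in force throughout. The proofs of our theorems use one earlier result.

**Lemma 1** ([16, Theorem 1]) *The operator $J_S(w^*)$ is nonsingular.*

Hence $J_S(w)^{-1}$ is bounded near $w^*$, and $r_0(w)=\Theta(\|w-w^*\|)$ there.

For a point $w$ and a number $\nu>0$, put $E=XZ-\nu I$ and

$$
e=\|w-w^*\|,\qquad d=\|\nabla_xL(w)\|+\|g(x)\|+\|E_B\|+\|E_N\|,\qquad u=\|E_U\|,\qquad \eta=\frac{d+e^2}{\nu}.
$$

Smallness of $\eta$ does not require $u=O(\nu)$.

**Lemma 2** *If $e$ is sufficiently small, then*

$$
u=O(e),\qquad e=O(\nu+d+u),\qquad d+u\le3\|r(w,\nu)\|,\qquad r(w,\nu)=O(d+u+e^2). \tag{4}
$$

*If $\eta$ is also sufficiently small, then $w$ is interior, and*

$$
\nu=O(e),\qquad e=O(\eta),\qquad S:=X_N-X_U^TX_B^{-1}X_U=\nu Z_N^{-1}+O(\eta\nu). \tag{5}
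$$

*Proof* The blocks $X_U,X_N,Z_B,Z_U$ are $O(e)$. The blocks $X_B,Z_N$ are positive definite, bounded, and have bounded inverses. Thus $E_U=X_BZ_U+X_UZ_N=O(e)$ and $E_L=X_U^TZ_B+X_NZ_U^T=O(e^2)$. Lemma 1 gives $e=O(\|r_0(w)\|)=O(\nu+d+u+e^2)$, and (4) follows.

The diagonal blocks of $XZ=\nu I+E$ give

$$
Z_B=X_B^{-1}(\nu I+E_B-X_UZ_U^T)=\nu X_B^{-1}+O(\eta\nu),
$$
$$
X_N=(\nu I+E_N-X_U^TZ_U)Z_N^{-1}=\nu Z_N^{-1}+O(\eta\nu).
$$

Since $e^2\le\eta\nu$, the Schur complements $Z_B-Z_UZ_N^{-1}Z_U^T$ and $S$ satisfy the same estimates. They are therefore positive definite, and $w$ is interior. Finally $(1-\eta)\nu\le\|XZ\|=O(e)$, so $\nu=O(e)$ and $e=O(e^2/\nu)=O(\eta)$. □

Next, define

$$
\varphi(a,b)=\frac{(1+b)^s}{(1+a)^s+(1+b)^s}=\sum_{l,j\ge0}\varphi_{lj}a^lb^j=\frac12+\frac s4(b-a)+\cdots .
$$

The series converges absolutely near the origin. Let $F$ be symmetric with eigenvalues $f_i>-1$. Let $\Phi_F$ be the linear map that, in an orthonormal eigenbasis of $F$, multiplies the $(i,j)$ entry of a matrix by $\varphi(f_i,f_j)$. For small $F$ we have $\Phi_F(K)=\sum\varphi_{lj}F^lKF^j$.

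**Lemma 3** *Let $a=\|F^d\|$ and $b=\|F^o\|$ be sufficiently small. Then $H=\Phi_F(K)-K/2$ satisfies*

$$
H^d=O\big((a+b^2)\|K^d\|+b\|K^o\|\big),\qquad H^o=O\big(b\|K^d\|+(a+b^2)\|K^o\|\big).
$$

*Proof* Write $[K]=(\|K^d\|,\|K^o\|)^T$ and $\Omega=\begin{pmatrix}a&b\\b&a\end{pmatrix}$. Componentwise, $[FK]\le\Omega[K]$ and $[KF]\le\Omega[K]$. Hence $[H]\le\psi(\Omega)[K]$, where $\psi(z)=\sum_{l+j\ge1}|\varphi_{lj}|z^{l+j}$. The diagonal entries of $\psi(\Omega)$ equal $(\psi(a+b)+\psi(a-b))/2=O(a+b^2)$. The other two equal $(\psi(a+b)-\psi(a-b))/2=O(b)$. □

The following lemma is the key estimate. For $s=0$, the identity (7) in its proof is equivalent to Eq. (36) of [16]. There the resulting terms are bounded in norm. We compute their leading part.

**Lemma 4** *Let $e$ and $\eta$ be sufficiently small, and let $\mu=\sigma\nu$ with $0<\sigma\le1$. Then (2) has a unique solution, and*

$$
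\Delta w=O(e),\qquad R^d=O(e^2),\qquad R_U=\frac{1-\sigma}{2}E_U+O(\eta e).
$$

*Proof* To treat solvability at the same time, let $\chi\in\{0,1\}$. Multiply the right-hand sides of (2) by $\chi$, and put $R=\Delta XZ+X\Delta Z+\chi(XZ-\mu I)$. Let $\Delta w$ be any solution of this system, and set

$$
h=\|\Delta w\|+\chi e,\qquad\beta=e/\sqrt\nu,\qquad\kappa=h/\sqrt\nu .
$$

Then $\beta^2\le\eta$ and $\chi\beta\le\kappa$. Also $h=O(\beta\kappa)$, because $\nu=O(e)$.

*Step 1: an identity for $R$.* Factor $X=GG^T$ with

$$
G=V\Lambda,\qquad V=\begin{pmatrix}I&0\\X_U^TX_B^{-1}&I\end{pmatrix},\qquad\Lambda=\begin{pmatrix}X_B^{1/2}&0\\0&S^{1/2}\end{pmatrix}.
$$

By (5), $S^{1/2}=O(\nu^{1/2})$ and $S^{-1/2}=O(\nu^{-1/2})$. Define the symmetric matrices

$$
F=\nu^{-1}G^TZG-I=\nu^{-1}G^{-1}EG,\qquad D=G^{-1}\Delta XG^{-T},\qquad Y=\nu^{-1}G^T\Delta ZG .
$$

Then

$$
\hat R:=\nu^{-1}G^{-1}RG=D(I+F)+Y+\chi(I+F-\sigma I), \tag{6}
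$$

so $\hat R-\hat R^T=K$, where $K=DF-FD$.

Since $X^{-1/2}G$ is orthogonal, (3) gives $G^TPG=\nu^s(I+F)^s$. Thus $PR+R^TP=0$ becomes $(I+F)^s\hat R+\hat R^T(I+F)^s=0$. In an eigenbasis of $F$ this reads

$$
(1+f_i)^s\hat R_{ij}+(1+f_j)^s(\hat R_{ij}-K_{ij})=0 .
$$

Therefore

$$
\hat R=\Phi_F(K). \tag{7}
$$

*Step 2: the sizes of the blocks.* Direct multiplication gives

$$
\begin{aligned}
F_B&=\nu^{-1}X_B^{-1/2}\big(E_BX_B^{1/2}+E_UX_U^TX_B^{-1/2}\big)=O(\eta),\\
F_U&=\nu^{-1}X_B^{-1/2}E_US^{1/2}=O(\beta),\\
F_N&=S^{-1/2}(\nu^{-1}SZ_N-I)S^{1/2}=O(\eta).
\end{aligned}
$$

In particular $F=O(\sqrt\eta)$. The two block rows of $G^{-1}$ are $O(1)$ and $O(\nu^{-1/2})$, and $Y_N=\nu^{-1}S^{1/2}\Delta Z_NS^{1/2}$. Hence

$$
D_B=O(h)=O(\beta\kappa),\qquad D_U=O(\kappa),\qquad Y_N=O(h)=O(\beta\kappa).
$$

Put $\varrho=\|\hat R^d\|$. The lower right block of (6) is

$$
\hat R_N=D_N(I+F_N)+D_U^TF_U+Y_N+\chi(I+F_N-\sigma I).
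$$

Solving for $D_N$, we obtain

$$
D_N=\chi\Gamma+O(\varrho+\beta\kappa),\qquad\Gamma=\sigma(I+F_N)^{-1}-I=(\sigma-1)I+O(\eta).
$$

*Step 3: the commutator.* The matrix $\Gamma$ commutes with $F_N$. Therefore

$$
\begin{aligned}
K_B&=D_BF_B-F_BD_B+D_UF_U^T-F_UD_U^T=O(\beta\kappa),\\
K_N&=D_NF_N-F_ND_N+D_U^TF_U-F_U^TD_U=O(\eta\varrho+\beta\kappa),\\
K_U&=D_BF_U+D_UF_N-F_BD_U-F_UD_N=\chi(1-\sigma)F_U+O(\eta\kappa+\beta\varrho).
\end{aligned}
$$

Since $K_L=-K_U^T$, we have $K^o=O(\kappa+\beta\varrho)$. By (7) and Lemma 3,

$$
\varrho=O(\|K^d\|+\beta\|K^o\|)=O(\eta\varrho+\beta\kappa).
$$

For small $\eta$ this gives $\varrho=O(\beta\kappa)$, and hence $K^d=O(\beta\kappa)$ and $K^o=O(\kappa)$. A second use of Lemma 3 yields

$$
\hat R^d=O(\beta\kappa),\qquad\hat R_L=O(\kappa),\qquad\hat R_U=\chi\frac{1-\sigma}2F_U+O(\eta\kappa).
$$

*Step 4: return to the original variables.* Let $R'=\nu\Lambda\hat R\Lambda^{-1}$. Its diagonal blocks are $O(\nu\beta\kappa)=O(eh)$. Further,

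$$
R'_L=O(\nu h)=O(eh),\qquad R'_U=\chi\frac{1-\sigma}{2}E_U+O(\eta h).
$$

In particular $R'=O(h)$. Since $V=I+O(e)$, we get $R=VR'V^{-1}=R'+O(eh)$. Using $e=O(\eta)$, we conclude that

$$
R^d=O(eh),\qquad R_L=O(eh),\qquad R_U=\chi\frac{1-\sigma}2E_U+O(\eta h). \tag{8}
$$

Now $J_S(w)\Delta w=-\chi r_S(w,\mu)+(0,0,\operatorname{sym}R)$, and $r_S(w,\mu)=O(e)$. Lemma 1 and (8) give $\|\Delta w\|=O(\chi e+\eta\|\Delta w\|)$, so $\Delta w=O(\chi e)$.

For $\chi=0$ this shows that the square linear system (2) is nonsingular. For $\chi=1$ it gives $h=O(e)$, and (8) proves the lemma. □

**Lemma 5** *In the setting of Lemma 4, let $0<\alpha\le3/2$ and $w^+=w+\alpha\Delta w$. Suppose that $\nu^+=(1-\alpha+\alpha\sigma)\nu$ is positive. Then the quantities belonging to $(w^+,\nu^+)$ satisfy*

$$
e^+=O(e),\qquad d^+\le|1-\alpha|\,d+O(e^2),\qquad u^+\le\Big|1-\frac{\alpha(1+\sigma)}2\Big|\,u+O(\eta e).
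$$

*Proof* We have $\Delta w=O(e)$. By (A1) and (2),

$$
\nabla_xL(w^+)=(1-\alpha)\nabla_xL(w)+O(e^2),\qquad g(x^+)=(1-\alpha)g(x)+O(e^2).
$$

Also $X(x^+)Z^+=XZ+\alpha(\mu I-XZ+R)+O(e^2)$, that is, $E^+=(1-\alpha)E+\alpha R+O(e^2)$. Insert Lemma 4 and use $e=O(\eta)$. □

## 5 Superlinear convergence with alternating step lengths

The algorithm distinguishes the target value $\nu_k$ of the complementarity from the barrier parameter $\mu_k$ used in (2).

**Algorithm alternatingSDPIP**

**Step 0.** (Initialize) Choose $\varepsilon>0$, an interior point $w_0$ and $\nu_0>0$. Set $k=0$.

**Step 1.** (Termination) Stop if $\|r_0(w_k)\|\le\varepsilon$.

**Step 2.** (Scaled Newton step)

- **Step 2.1** Choose $\nu_{k+1}\in(0,\nu_k]$, with $\nu_1=\nu_0$. Put $\rho_k=\nu_{k+1}/\nu_k$.
- **Step 2.2** Set
$$
(\alpha_k,\sigma_k)=\begin{cases}(1,\ \rho_k)&\text{if $k$ is even},\\[4pt] \Big(\dfrac{3-\rho_k}2,\ \dfrac{1+\rho_k}{3-\rho_k}\Big)&\text{if $k$ is odd}.\end{cases}
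$$
- **Step 2.3** Solve (2) at $w_k$ with $\mu_k=\sigma_k\nu_k$. Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

**Step 3.** (Update) Increase $k$ by one and return to Step 1.

For every $k$ we have $0<\sigma_k\le1$ and $1-\alpha_k+\alpha_k\sigma_k=\rho_k$. For odd $k$ we also have $\alpha_k(1+\sigma_k)=2$. The algorithm does not need to know the partition of Sect. 4.

In the analysis we ignore the termination test. We write $e_k,d_k$ for the quantities belonging to $(w_k,\nu_k)$.

**Theorem 1** *Suppose that (A1)–(A4) hold, and fix $s$ in (3). There are constants $\theta>0$, $\varepsilon_0>0$ and $M\ge1$ with the following property. Let*

$$
\|w_0-w^*\|\le\varepsilon_0,\qquad\nu_0\le\varepsilon_0,\qquad\|r(w_0,\nu_0)\|\le\theta\nu_0, \tag{9}
$$

*and let the targets satisfy*

$$
\nu_{2j+2}\ge M\nu_{2j}^2,\qquad\nu_{2j+3}\ge M\nu_{2j}^2\qquad(j\ge0). \tag{10}
$$

*Then Algorithm alternatingSDPIP is well defined, all iterates are interior, and for all $k$*

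$$
\|w_k-w^*\|=\Theta(\nu_k),\qquad\langle X(x_k),Z_k\rangle=\Theta(\nu_k). \tag{11}
$$

*Proof* Choose $\bar e,\bar\eta>0$ so that Lemmas 2, 4 and 5 apply when $e\le\bar e$ and $\eta\le\bar\eta$. Put $\theta_0=\min\{\bar\eta/6,1/2\}$. Call $(w,\nu)$ *admissible* if

$$
e\le\bar e,\qquad\nu\le\varepsilon_0,\qquad\|r(w,\nu)\|\le\theta_0\nu .
$$

For an admissible pair, (4) gives $e=O(\nu)$. Hence $\eta\le3\theta_0+O(\nu)\le\bar\eta$ if $\varepsilon_0$ is small. By Lemma 2, $w$ is interior and $e=\Theta(\nu)$. Moreover $|\langle X,Z\rangle-p\nu|\le\sqrt p\,\theta_0\nu\le p\nu/2$. So it suffices to prove that every $(w_k,\nu_k)$ is admissible.

An admissible pair also satisfies $\eta e=O(d+\nu^2)$. Put $r_k=\|r(w_k,\nu_k)\|$. By Lemma 5 and (4), there is $C\ge1$, independent of $\varepsilon_0$, such that admissibility of $(w_k,\nu_k)$ implies

$$
e_{k+1}\le C\nu_k,\qquad r_{k+1}\le C(r_k+\nu_k^2), \tag{12}
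$$

$$
d_{k+1}\le C\nu_k^2\quad(k\text{ even}),\qquad r_{k+1}\le C(d_k+\nu_k^2)\quad(k\text{ odd}). \tag{13}
$$

The first bound in (13) uses $\alpha_k=1$, and the second uses $\alpha_k(1+\sigma_k)=2$.

Set $\theta=\theta_0/(2C)$ and $M=3C^3/\theta_0$, and require $\varepsilon_0\le\min\{\theta,\bar e/C\}$. The initial pair is admissible. Suppose that all pairs with index less than $k$ are admissible. Then $e_k\le\bar e$ by (12), and it remains to bound $r_k$.

If $k=1$, then $r_1\le C(\theta+\nu_0)\nu_0\le\theta_0\nu_1$.

If $k=2j+2$, the two bounds in (13) give

$$
r_{2j+2}\le C(C\nu_{2j}^2+\nu_{2j+1}^2)\le2C^2\nu_{2j}^2 .
$$

If $k=2j+3$, this estimate and (12) give

$$
r_{2j+3}\le C(2C^2\nu_{2j}^2+\nu_{2j+2}^2)\le3C^3\nu_{2j}^2 .
$$

In the last two cases, (10) yields $r_k\le\theta_0\nu_k$. This completes the induction. □

We now choose the targets.

**Theorem 2** *Suppose that (A1)–(A4) and (9) hold, and let $M$ be as in Theorem 1. For each rule below, let $\nu_0$ be sufficiently small, depending on the parameters of the rule. Then the iterates of Algorithm alternatingSDPIP are interior and converge to $w^*$ at the stated rate.*

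*(a) (One-step superlinear convergence) Let $q',q''>1$ satisfy $(q')^2q''\le2$. Let $\xi>0$, with $\xi\ge M$ if $(q')^2q''=2$. For $k\ge1$ set $\nu_{k+1}=\xi\nu_k^{q_k}$, where $q_k=q'$ for even $k$ and $q_k=q''$ for odd $k$. Then*

$$
\|w_{k+1}-w^*\|=\Theta(\|w_k-w^*\|^{q_k})\qquad(k\ge1).
$$

*In particular, $q'=q''=2^{1/3}$ gives Q-order $2^{1/3}$.*

*(b) (Two-step quadratic convergence) Let $\xi\ge M$ and set $\nu_{2j+2}=\nu_{2j+3}=\xi\nu_{2j}^2$ for $j\ge0$. Then*

$$
\|w_{k+2}-w^*\|=\Theta(\|w_k-w^*\|^2)\qquad(k\ge0).
$$

*The gaps $\langle X(x_k),Z_k\rangle$ converge at the same rates. The constants also depend on the parameters of the rule.*

*Proof* For small $\nu_0$, both rules give nonincreasing sequences that tend to zero. In (b), condition (10) holds by construction. In (a),

$$
\nu_3=\xi^{1+q'}\nu_0^{q'q''},\qquad\nu_{2j+3}=\xi^{1+q'+q'q''}\nu_{2j}^{(q')^2q''}\quad(j\ge1),
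$$

so (10) holds for small $\nu_0$. The rates follow from (11). □

If $q'$ is close to $1$ and $q''$ is close to $2$, rule (a) is superlinear at every step and has two-step order arbitrarily close to two. When $(q')^2q''<2$, it involves no unknown constant.

**Remark 1** For small $\nu_0$, condition (9) is weaker than the starting condition $\|r(w_0,\nu_0)\|\le M_c\nu_0^{1+\tau'}$, $\tau'>0$, of [16, Theorems 3 and 4]. It can also be reached from any $w\ne w^*$ near $w^*$ by one unscaled step. Put $\nu_0=\|r_0(w)\|$ and $w_0=w-J_S(w)^{-1}r_S(w,\nu_0)$. Then $r_S(w_0,\nu_0)=O(\nu_0^2)$. By [16, Lemma 1], near $w^*$ and for small $\mu$, both $\|r(\cdot,\mu)\|$ and $\|r_S(\cdot,\mu)\|$ are comparable to the distance from the central point with parameter $\mu$. Hence $r(w_0,\nu_0)=O(\nu_0^2)$.

## 6 Unit steps and sharpness

### 6.1 Two-step order of the unit step method

Algorithm scaledSDPIP of [16] sets

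$$
\mu_k=\xi_k\|r_0(w_k)\|^{1+\tau},
$$

where $\xi_k$ stays in a fixed compact subset of $(0,\infty)$. It then takes two unit steps $w_k\to w_{k+1/2}\to w_{k+1}$ with this barrier parameter, forming (2) anew at each point. In this subsection constants may also depend on $\tau$ and on the bounds for $\xi_k$.

**Remark 2** Theorems 3 and 4 of [16] require $2\tau/(1-\tau)<\tau'<1$, hence $\tau<1/3$. They display the exponent $1+\tau'$. However, their conclusion $\|r(w_{k+1},\mu_k)\|\le M_c\mu_k^{1+\tau'}$ forces $\|w_{k+1}-w^*\|=\Theta(\mu_k)=\Theta(\|w_k-w^*\|^{1+\tau})$. The order obtained there is thus $1+\tau<4/3$.

**Theorem 3** *Suppose that (A1)–(A4) hold. Fix $s$ and any $\tau\in(0,1)$. Let $(w_0,\mu_{-1})$ satisfy (9), with $\mu_{-1}$ sufficiently small. Then Algorithm scaledSDPIP is well defined, its iterates are interior and converge to $w^*$, and*

$$
\|w_{k+1}-w^*\|=O\big(\|w_k-w^*\|^{\min\{1+\tau,\,2-\tau\}}\big).
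$$

*For $\tau\le1/2$, we have $\|w_{k+1}-w^*\|=\Theta(\|w_k-w^*\|^{1+\tau})$.*

*Proof* Write $e_k=\|w_k-w^*\|$, so that $\mu_k=\Theta(e_k^{1+\tau})$. We show by induction that

$$
e_k\le e_0,\qquad\eta(w_k,\mu_{k-1})\le\bar\eta,\qquad\mu_k\le\mu_{k-1}.
$$

This holds for $k=0$, since the initial pair is admissible and $e_0=\Theta(\mu_{-1})$.

Apply Lemma 5 with $\nu=\mu_{k-1}$ and $\alpha=1$. The pair $(w_{k+1/2},\mu_k)$ has $e=O(e_k)$ and $d=O(e_k^2)$. Hence it has $\eta=O(e_k^{1-\tau})$, and Lemma 5 applies again, now with $\sigma=\alpha=1$. For $(w_{k+1},\mu_k)$ we obtain

$$
e=O(e_k),\qquad d=O(e_k^2),\qquad u=O(e_k^{2-\tau}),\qquad\eta=O(e_k^{1-\tau}).
$$

By Lemma 2 both new points are interior, $e_{k+1}=O(e_k^{1+\tau}+e_k^{2-\tau})$, and $\mu_k=O(e_{k+1})$. For small $e_0$ the ratio $e_{k+1}/e_k$ is small, so $\mu_{k+1}\le\mu_k$. This closes the induction and proves both estimates. □

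### 6.2 Examples

For $\gamma\in\{0,1\}$ consider

$$
\text{minimize } x+\frac\gamma2x^2\qquad\text{subject to }\begin{pmatrix}1&0\\0&x\end{pmatrix}\succeq0, \tag{14}
$$

with multiplier $Z=\begin{pmatrix}z&v\\v&\zeta\end{pmatrix}$. Assumptions (A1)–(A4) hold at $x^*=0$, $Z^*=\operatorname{diag}(0,1)$. The equation $\nabla_xL=0$ reads $\zeta=1+\gamma x$. It is preserved by every Newton step.

In the notation of Lemma 4, $G=\operatorname{diag}(1,\sqrt x)$ and $D=\operatorname{diag}(0,\Delta x/x)$. With $b=F_{12}=v\sqrt x/\nu$,

$$
K=\frac{b\,\Delta x}{x}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

Identity (7), whose derivation needs no smallness assumption, gives $\hat R=K/2+(s/4)(KF-FK)+\cdots$ for small $F$. A term of the series contributes to the diagonal only if it contains a factor $F^o$. Hence

$$
v+\Delta v=R_{12}=-\frac{v\,\Delta x}{x}\Big(\frac12+O(\|F\|)\Big),\qquad R_{22}=\frac{v^2\Delta x}{\nu}\Big(\frac s2+O(\|F\|)\Big). \tag{15}
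$$

If $s=0$, then $\hat R=K/2$, and (15) holds at every interior point without the $O$-terms. A step of length $\alpha$ therefore gives

$$
\frac{v^+}{v}=1-\alpha+\Big(1-\frac{x^+}x\Big)\Big(\frac12+O(\|F\|)\Big), \tag{16}
$$

again with no $O$-term if $s=0$.

The next result shows the role of the length $3/2$, and that the exponents in Theorem 3 and in (10) are sharp.

**Proposition 1**

*(a) For (14) with $\gamma=0$, let interior points be generated by $w_{k+1}=w_k+\alpha_k\Delta w_k$, with arbitrary $\mu_k,\alpha_k>0$ and with $v_k\ne0$ for all $k$. If $s\ne0$, assume that the ratio of the two eigenvalues of $X(x_k)Z_k$ tends to one. If $w_k\to w^*$ and $f(x_k)\to0$, both Q-superlinearly, then $3/2$ is a limit point of $\{\alpha_k\}$.*

*(b) For every $s$ and every $\tau\in(1/2,1)$, there are a linear SDP and starting points arbitrarily near $w^*$ that satisfy the hypotheses of Theorem 3 and give $\|w_{k+1}-w^*\|=\Theta(\|w_k-w^*\|^{2-\tau})$.*

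*(c) Let $s=0$, $2^{1/3}<q<\sqrt2$, and $\nu_{k+1}=\nu_k^q$ for $k\ge1$. For (14) with $\gamma=1$, there are starting points arbitrarily near $w^*$ that satisfy (9), but for which the conclusion of Theorem 1 fails.*

*Proof* (a) If $s\neq0$, take $\nu=\langle X,Z\rangle/2$, so that $F\to0$. In either case (16) gives $v_{k+1}/v_k=3/2-\alpha_k+o(1)$. If $3/2$ were not a limit point, $|v_k|$ would decrease at most geometrically. This contradicts superlinear convergence.

In the rest of the proof, $\approx$ means that the ratio of the two sides tends to one, uniformly in $k$, as the initial parameter tends to zero.

(b) First let $s\ne0$ and $\gamma=0$. Start from $x_0=z_0=\mu_{-1}$, $\zeta_0=1$, $v_0=\theta\mu_{-1}/2$. By the proof of Theorem 3, $\eta$ and hence $F$ tend to zero uniformly at all iterates as $\mu_{-1}\to0$. Thus $x_k\approx z_k\approx\mu_{k-1}$ and $x_{k+1/2}\approx\mu_k$. Also $\mu_k/\mu_{k-1}\to0$ and $v_k^2/\mu_k\to0$ uniformly.

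Here $R_{22}=x+\Delta x-\mu$. In the first step $\Delta x\approx-\mu_{k-1}$, so (15) gives

$$
v_{k+1/2}\approx v_k/2,\qquad x_{k+1/2}-\mu_k\approx-sv_k^2/2 .
$$

In the second step $R_{22}=o(|\Delta x|)$, so $\Delta x\approx sv_k^2/2$. Then (15) gives

$$
v_{k+1}\approx-\frac{s\,v_k^3}{8\mu_k}.
$$

We have $e_k=\Theta(\mu_{k-1}+|v_k|)$. If $|v_k|\ge\theta\mu_{k-1}/2$, then $e_k=\Theta(|v_k|)$ and $|v_{k+1}|=\Theta(e_k^{2-\tau})$. Since $2-\tau<1+\tau$, this implies $|v_{k+1}|\ge\theta\mu_k/2$. The claim follows by induction.

For $s=0$, use the dual problem: minimize $z$ subject to $\begin{pmatrix}z&v\\v&1\end{pmatrix}\succeq0$, with multiplier $\operatorname{diag}(1,x)$. It satisfies (A1)–(A4), the form in (A2) being $2h_v^2$. Passing to the dual exchanges $X$ and $Z$ and transposes $R$. Its Newton equation with $s=0$ is therefore $ZR+R^TZ=0$, which is the case $s=1$ just treated.

(c) Start from $x_0=z_0=\nu_0$, $\zeta_0=1+\nu_0$, $v_0=\nu_0^2$. Suppose that all iterates are interior, since otherwise we are done. The equation $R_{22}=0$ reads $x+x^2+(1+2x)\Delta x=\mu$. For $\omega_k=x_k-\nu_k$ it gives

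$$
(1+2x_k)\,\omega_{k+1}=(1-\alpha_k)\omega_k+(2-\alpha_k)x_k^2-2x_k\nu_{k+1}.
$$

Because $q^2<2$, induction yields $x_k\approx\nu_k$ and

$$
\omega_1\approx-\nu_0^2,\qquad\omega_2\approx\nu_0^2,\qquad\omega_{2j+1}\approx\nu_{2j}^2,\qquad\omega_{2j+2}\approx-\nu_{2j}^2/2\quad(j\ge1).
$$

By (16), $v_1/v_0=-\omega_1/(2\nu_0)\ne0$, and $v_{k+1}/v_k\approx1/2$ for even $k\ge2$. For odd $k$,

$$
\frac{v_{k+1}}{v_k}=\frac{\rho_k\omega_k-\omega_{k+1}}{2x_k}\approx-\frac{\omega_{k+1}}{2\nu_k}.
$$

So no $v_k$ vanishes, and for $j\ge1$

$$
\frac{v_{2j+3}}{\nu_{2j+3}}\approx\frac{\nu_{2j}^{\,2-q^3}}{8}\cdot\frac{v_{2j+1}}{\nu_{2j+1}} .
$$

Since $q^3>2$, the sequence $|v_k|/\nu_k$ is unbounded, and (11) fails. □

## 7 Concluding remarks

Under (A1)–(A4) and the starting condition (9), the HKM, NT and other power scaling directions converge Q-superlinearly with one Newton system per iteration, provided that the step lengths alternate as in Sect. 5. A different choice of targets makes the same algorithm two-step quadratically convergent. For the unit step algorithm of [16], the best worst-case two-step order is exactly $3/2$, attained at $\tau=1/2$.

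The results are local. Proposition 1(c) shows that $2^{1/3}$ is sharp for our algorithm with the HKM direction and targets $\nu_{k+1}=\nu_k^q$. We do not claim that it is optimal among all step length rules. We have also not addressed problems that fail strict complementarity or nondegeneracy.
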